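# Fully Defined Argumentation Semantics with All Standard Properties: Neural Universality and PPAD-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Potyka showed that multilayer perceptrons, read as quantitative bipolar argumentation frameworks (QBAFs), nearly satisfy fourteen standard properties of argumentation semantics. We prove a converse. If a semantics is defined on all finite QBAFs and has these properties, then its acyclic QBAFs approximate every continuous function from $[0,1]^n$ to $[0,1]$. No update rule, aggregation function or continuity is assumed.

We use this to determine whether the properties can be achieved efficiently on cyclic graphs. Fully defined semantics with all fourteen properties exist. However, each of them is discontinuous in the base scores and PPAD-hard to approximate within any constant error below $1/2$. A polynomial-time one exists if and only if PPAD = FP.

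For fully defined semantics with seven basic properties, hardness for some constant error has two independent causes. One is the Franklin property. The other is Open-Mindedness together with Weakening, Strengthening and a balance condition. We give three always convergent, polynomial-time semantics that avoid both. One of them has all thirteen properties other than Franklin.

## 1 Introduction

In this paper, we ask what the standard properties of quantitative argumentation force a semantics to compute. A QBAF is a graph of arguments that attack and support each other, and a semantics turns their initial scores into final strength values. Semantics are commonly compared by twelve properties of Amgoud and Ben-Naim (2017) and two of Potyka (2018; 2019b). Potyka (2021) found that multilayer perceptrons (MLPs) satisfy nearly all of them, although they were designed for something else.

Cycles are the main difficulty. One would like a semantics that has all the properties, is defined on every graph and can be computed efficiently. Known iterative semantics with all the properties can diverge, and the convergent ones of Mossakowski and Neuhaus (2018) give up properties. This has suggested a tradeoff between convergence and open-mindedness (Potyka 2019a). However, the negative results behind it concern particular update procedures or proof techniques. They leave open whether a different kind of definition could achieve everything.

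Sections 2 and 3 recall the properties and the complexity class PPAD. In Section 4, we first construct a semantics that has all fourteen properties on all graphs. We then show that every such semantics contains arbitrarily sharp threshold units and can approximate every logistic MLP with inputs from $[0,1]$. Connecting these units in cycles gives our main result:

> A fully defined, polynomial-time semantics with all fourteen properties exists if and only if PPAD = FP.

Designing such a semantics is therefore exactly as difficult as finding Nash equilibria in polynomial time. Independently of complexity assumptions, no fully defined semantics with these properties is continuous in the base scores. Finally, we identify the responsible properties and give convergent semantics that keep the others. Section 5 discusses related work.

## 2 QBAF Basics

**Definition 1 (QBAF).** A QBAF $Q=(\mathcal A,\mathrm{Att},\mathrm{Sup},\beta)$ has a finite set $\mathcal A$ of arguments, disjoint attack and support relations on $\mathcal A$, and base scores $\beta:\mathcal A\to[0,1]$. It is *rational* if its base scores are. The attackers and supporters of an argument are its *parents*.

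**Definition 2 (Semantics).** A semantics $\sigma$ gives every argument $a$ of every QBAF $Q$ a strength $\sigma_Q(a)\in[0,1]\cup\{\bot\}$. It is *fully defined* if $\bot$ never occurs.

Five of the fourteen properties are structural.

- **Anonymity:** Isomorphisms preserve strength.
- **Independence:** Taking the disjoint union of two QBAFs changes no strength.
- **Directionality:** Adding an edge into $a$ can affect only $a$ and the arguments reachable from $a$.
- **Equivalence:** Two arguments of a QBAF are equally strong if they agree in base score, in the multiset of their attackers' strengths and in that of their supporters' strengths.
- **Stability:** The strength of a parentless argument is its base score.

Throughout, $X$ and $Y$ are finite multisets over $[0,1]$. A comma adjoins entries, $x^{[k]}$ stands for $k$ copies of $x$, and $\Sigma X$ is the sum of $X$.

**Definition 3 (Local function).** A function $(b,X,Y)\mapsto F_b(X;Y)\in[0,1]$ is the *local function* of $\sigma$ if, for all $Q$ and $a$,
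$$\sigma_Q(a)=F_{\beta(a)}(X;Y),\tag{1}$$
where $X$ and $Y$ collect the strengths of the attackers and supporters of $a$.

**Proposition 1.**

1. Every fully defined semantics with Anonymity, Independence, Equivalence and Stability has a unique local function.
2. Suppose that $F_b(\emptyset;\emptyset)=b$ and that $F_b$ is continuous in the entries of $X$ and $Y$, for every $b$. Then $F$ is the local function of a fully defined semantics with all five structural properties.

*Proof.* See appendix.

The other nine properties are usually stated for arguments in a QBAF. By (1), and since parentless arguments can supply any $X$ and $Y$, they amount to conditions on $F$. We say that $X$ *dominates* $Y$ if $X$ arises from $Y$ by adjoining zeros and then increasing at least one entry.

- **Neutrality:** $F_b(X,0;Y)=F_b(X;Y,0)=F_b(X;Y)$.
- **Monotony:** $F_b(X,x;Y)\le F_b(X;Y)\le F_b(X;Y,x)$, strictly if $x>0$ and $0<b<1$.
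- **Reinforcement:** $F_b$ is non-increasing in each entry of $X$ and non-decreasing in each entry of $Y$, strictly if $0<b<1$.
- **Resilience:** $0<F_b(X;Y)<1$ if $0<b<1$.
- **Franklin:** $F_b(X,x;Y,x)=F_b(X;Y)$.
- **Weakening:** $F_b(X;Y)<b$ if $b>0$ and $X$ dominates $Y$.
- **Strengthening:** $F_b(X;Y)>b$ if $b<1$ and $Y$ dominates $X$.
- **Duality:** $F_{1-b}(Y;X)=1-F_b(X;Y)$.
- **Open-Mindedness:** $F_b(X,1^{[k]};Y)\to0$ and $F_b(X;Y,1^{[k]})\to1$ as $k\to\infty$.

Under Reinforcement, the last two limits are uniform in the entries of $X$ and $Y$. They therefore also hold for an argument on a cycle, whose old parents may change strength when new parents are added.

Potyka (2021) states Monotony and Reinforcement only for $0<b<1$. We also require their non-strict parts for $b\in\{0,1\}$. Our main result, Theorem 4, holds under both readings.

We use two auxiliary properties. **Almost Open-Mindedness** is Open-Mindedness for $0<b<1$ (Potyka 2021). **Balance** requires $F_b(X;X)=b$ for all $b$ (cf. Baroni, Rago, and Toni 2018). It follows from Franklin and Stability.

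## 3 PPAD Basics

PPAD is a class of search problems that always have solutions (Papadimitriou 1994). Finding approximate Nash equilibria is complete for it (Daskalakis, Goldberg, and Papadimitriou 2009). The statement PPAD = FP means that all its problems can be solved in polynomial time, and it is widely believed to be false. We use two published results.

**Definition 4 (Pure-Circuit).** An instance has a set of nodes and a set of gates, each on three distinct nodes. Every node is an output of exactly one gate. A solution gives each node a value in $\{0,1,*\}$ such that:

- For a NOR gate with inputs $u,v$ and output $w$: if both inputs are $0$, then $w$ is $1$, and if some input is $1$, then $w$ is $0$.
- For a PURIFY gate with input $u$ and outputs $v,w$: some output is in $\{0,1\}$, and if $u$ is in $\{0,1\}$, then both outputs equal $u$.

**Fact 1** (Deligkas et al. 2022, Theorem 2.1). Solving Pure-Circuit is PPAD-complete.

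**Fact 2** (Etessami and Yannakakis 2010). Let a map from $[0,1]^r$ to itself be given by a circuit with rational constants and gates for addition, maximum, minimum and multiplication by rational constants. Then it has a rational fixed-point of polynomial size, and finding one is in PPAD.

**Definition 5 (Tractability).** A fully defined semantics is *tractable* if, for every fixed $\epsilon>0$, a polynomial-time algorithm computes all strengths in rational QBAFs with additive error at most $\epsilon$.

## 4 Fully Defined Semantics for QBAFs

We first show that the fourteen properties are consistent on arbitrary graphs. Let $h(k)=k/(k+1)$ for $k=0,1,2,\dots$, and interpolate linearly in between. Put
$$\iota_b(z)=\begin{cases}b+(1-b)\,h(z)&z\ge0,\\ b-b\,h(-z)&z\le0,\end{cases}\qquad F^{\rm lin}_b(X;Y)=\iota_b(\Sigma Y-\Sigma X).$$
This is a piecewise linear variant of the quadratic energy model (Potyka 2018).

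**Theorem 1.** There is a fully defined semantics with local function $F^{\rm lin}$ that has all fourteen properties. If PPAD = FP, it can be chosen so that its strengths in rational QBAFs are rational and computable exactly in polynomial time.

*Proof.* See appendix.

Brouwer's theorem solves the equations (1) in each graph, but arbitrary solutions can violate Anonymity and Directionality. The proof chooses solutions consistently across all graphs.

### Neural Networks from Semantical Properties

We now consider arbitrary semantics and assume only some of the properties.

**Definition 6 (Regular semantics).** A semantics is *regular* if it is fully defined and satisfies Anonymity, Independence, Equivalence, Stability, Neutrality, Reinforcement and Resilience. We consider two further conditions:

- **(F)** Franklin.
- **(O)** Almost Open-Mindedness, Balance, Weakening and Strengthening.

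A fully defined semantics with all fourteen properties is regular and satisfies both conditions.

A *gadget* is a term built from variables and rational constants in $[0,1]$ by applying functions $F_b$ with rational $b$. It describes a tree-shaped QBAF, and we identify it with the function computed at the root.

**Theorem 2.** Let $\sigma$ be a regular semantics that satisfies (F) or (O).

1. There are levels $0\le L<H\le1$ with the following property. For all disjoint compact sets $K_0,K_1\subseteq[0,1]^n$ and all $\epsilon>0$, some gadget $G:[0,1]^n\to[L,H]$ satisfies $G\le L+\epsilon$ on $K_0$ and $G\ge H-\epsilon$ on $K_1$. Under (O), we can take $L=0$ and $H=1$.
2. Assume (O). For every continuous $f:[0,1]^n\to[0,1]$ and every $\epsilon>0$, there is an acyclic QBAF with $n$ parentless input arguments and an output argument such that, for all input base scores $x$, the output strength is within $\epsilon$ of $f(x)$.

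*Proof.* See appendix.

Item 2 applies to every logistic MLP with inputs from $[0,1]$, whatever its weights. The approximating QBAF has no edge weights.

The proof first derives continuity of $F$ in the parents' strengths, at least inside $(0,1)$. A jump could be placed in a negative feedback loop, and the resulting QBAF would have no consistent strengths.

The two conditions then produce threshold units in different ways. Under (F), suppose that many supporters each move a little, from $t_{i-1}$ to $t_i$. Constant attackers of strengths $t_1,\dots,t_{m-1}$ cancel the intermediate values, so the group acts like one supporter that moves from $t_0$ to $t_m$. Under (O), there is no such cancellation. Instead, a bisection argument finds a point near which arbitrarily small differences can be amplified. Every other difference can be moved to that point.

### Discontinuity and Hardness

**Theorem 3.** Let $\sigma$ be a regular semantics that satisfies (F) or (O), and let $L<H$ be levels as in Theorem 2.

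1. On some fixed graph, the strengths are not a continuous function of the base scores.
2. For every $\epsilon<(H-L)/2$, computing all strengths with additive error at most $\epsilon$ is PPAD-hard. This holds for QBAFs with bounded indegree and base scores from a finite set of rationals, where the bound and the set depend only on $\sigma$ and $\epsilon$.

*Proof.* See appendix.

Under (O), item 2 covers every $\epsilon<1/2$. This is optimal, because the constant answer $1/2$ has error at most $1/2$.

Condition (F) covers every regular semantics with the local function of the MLP-based semantics or of the quadratic energy model. Condition (O) also covers the local function of the ratio-sensitive quadratic energy semantics (Alfano et al. 2026), which deliberately violates Franklin.

**Theorem 4.** A fully defined, tractable semantics with all fourteen properties exists if and only if PPAD = FP.

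*Proof.* See appendix.

### Convergence Guarantees without Franklin

To see what remains achievable, we consider three local functions. Each defines a semantics in the usual way: start from the base scores, update all arguments simultaneously by (1), and take the limit.

For $X$ with entries $x_1\ge x_2\ge\dots$, let $\rho(X)=\sum_i2^{-i}x_i$. The first function is
$$F^{\rm rank}_b(X;Y)=\iota_b\Big(\frac{\rho(Y)-\rho(X)}2\Big).$$
The second keeps the logistic function $\varphi(z)=1/(1+e^{-z})$ of the MLP-based semantics and compresses its aggregate:
$$F^{\log}_b(X;Y)=\varphi\Big(\ln\frac b{1-b}+\frac14\ln\frac{1+\Sigma Y}{1+\Sigma X}\Big).$$
We use $\varphi(-\infty)=0$ and $\varphi(\infty)=1$, so base scores $0$ and $1$ never change. The third function $F^{\rm open}$ agrees with $F^{\log}$ for $0<b<1$ and has
$$F^{\rm open}_0(X;Y)=\varphi\Big(\frac14\ln\frac{\Sigma Y}{1+\Sigma X}\Big),\qquad F^{\rm open}_1(X;Y)=\varphi\Big(\frac14\ln\frac{1+\Sigma Y}{\Sigma X}\Big).$$

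**Theorem 5.** The semantics given by $F^{\rm rank}$, $F^{\log}$ and $F^{\rm open}$ are fully defined and tractable, and have the properties marked as satisfied in Table 1. The first two are continuous in the base scores.

In a QBAF with $n$ arguments, their error after $n+k$ iterations is at most $2^{-k}M$. Here $M=2\ln(2(n+1)/b_{\min})$, and $b_{\min}$ is the least positive base score, or $1$ if there is none.

*Proof.* See appendix.

| Local function | Franklin | Balance | Weakening, Strengthening | Open-Mindedness | Other ten | Tractable |
|---|---|---|---|---|---|---|
| $F^{\rm lin}$ | ✓ | ✓ | ✓ | ✓ | ✓ | only if PPAD = FP |
| MLP-based | ✓ | ✓ | (✓) | (✓) | ✓ | only if PPAD = FP |
| $F^{\rm rank}$ | ✗ | ✓ | ✓ | ✗ | ✓ | yes |
| $F^{\log}$ | ✗ | ✓ | (✓) | (✓) | ✓ | yes |
| $F^{\rm open}$ | ✗ | (✓) | ✓ | ✓ | ✓ | yes |

*Table 1: Properties of fully defined semantics. The mark (✓) means that the property holds for $0<b<1$. The first two rows refer to the semantics provided by Proposition 1.*

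The last row shows that removing Franklin alone makes the list of fourteen properties tractable. This has a price, since $F^{\rm open}$ is discontinuous and unbalanced at $b\in\{0,1\}$. By Theorem 3, Balance cannot be added to these thirteen properties while keeping tractability, unless PPAD = FP.

The row for $F^{\log}$ concerns a feature that Potyka (2021) regarded as a minor oddity of MLPs, namely that extreme base scores never change. With this feature, a balanced and almost open-minded semantics can converge geometrically on every graph. Requiring Weakening and Strengthening at the extreme base scores as well makes every such regular semantics PPAD-hard.

## 5 Conclusions and Related Work

The resemblance between QBAFs and neural networks follows from the standard properties themselves, once a semantics is required to be fully defined. On acyclic graphs, it gives universal approximation, as is classical for sigmoidal networks (Cybenko 1989). On cyclic graphs, it gives discontinuity and PPAD-hardness. The hardness is a worst-case statement, and we have no bound on gadget size that is uniform over all semantics.

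The closest negative results are due to Mossakowski and Neuhaus (2018) and Potyka (2019a). The former show that well-behaved sum-based modular semantics diverge on some graphs. The latter bounds how far strengths can move under a bounded aggregation function and a Lipschitz influence function. Theorem 3 assumes neither modularity nor any method of computation, and its case (O) allows aggregation without cancellation.

On the positive side, Mossakowski and Neuhaus obtain convergence by considering only the strongest attacker and supporter, which loses strict Monotony and Open-Mindedness. Wang and Shen (2026) obtain it with separate degrees of acceptability and rejectability. Potyka and Booth (2024) study how open-mindedness interacts with conservativeness, and Alfano et al. (2026) give sufficient convergence conditions for semantics without Franklin. We know of no earlier semantics that converges on every graph and has the other thirteen properties.

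Several of our tools are borrowed. Treating strengths as solutions of equations follows Gabbay (2012), and Giordano (2021) relates such solutions to stationary states of neural networks. Our choice of solutions combines recursion over strongly connected components (Baroni, Giacomin, and Guida 2005) with canonical colour refinement (see Berkholz, Bonsma, and Grohe 2017). The function $\rho$ uses ordered weights as in Yager (1988), and the logarithmic contraction uses the metric of Thompson (1963). Once threshold units are available, the reduction follows the pattern of Deligkas et al. (2022). The new step is to obtain these units from qualitative properties alone.

## Appendix

### Proof of Proposition 1

*Item 1.* Let $F_b(X;Y)$ be the strength of the centre of a star in which the centre has base score $b$ and its parentless attackers and supporters have base scores $X$ and $Y$. This is well defined by Anonymity, and Stability leaves no other choice for $F$.

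Given an argument $a$ of $Q$, take the disjoint union of $Q$ with the star for $\beta(a)$ and the strengths of $a$'s parents. Independence, Stability and Equivalence give (1).

*Item 2.* Process the strongly connected components in topological order. Colour each argument of the current component $C$ by its base score and the two multisets of strengths of its attackers and supporters outside $C$. Number the colours in lexicographic order, writing multisets as sorted lists.

Now refine repeatedly. The new colour of an argument consists of its old colour and its numbers of attackers and supporters in $C$ of each old colour. Renumber lexicographically after each round.

After at most $|C|$ rounds, the partition into colour classes $C_1,\dots,C_r$ is stable. All members of $C_i$ then share a base score $b_i$, outside multisets $X_i,Y_i$, and numbers $m^-_{ij},m^+_{ij}$ of attackers and supporters in $C_j$. By Brouwer's theorem, the system
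$$y_i=F_{b_i}\big(X_i,y_1^{[m^-_{i1}]},\dots,y_r^{[m^-_{ir}]};\,Y_i,y_1^{[m^+_{i1}]},\dots,y_r^{[m^+_{ir}]}\big),\quad i=1,\dots,r,\tag{2}$$
has a solution in $[0,1]^r$. Fix one solution for each system of this form, for example the lexicographically least. Give the members of $C_i$ the strength $y_i$.

Equation (1) holds, which gives Equivalence and Stability. System (2), including its numbering, does not depend on the names of arguments. By induction, the strength of $a$ depends only on the isomorphism type of the QBAF induced by $a$ and its ancestors, with $a$ marked. This gives Anonymity, Independence and Directionality. ∎

### Proof of Theorem 1

The function $\iota_b$ is continuous and non-decreasing. It has limits $0$ and $1$, and satisfies $\iota_b(0)=b$ and $\iota_{1-b}(-z)=1-\iota_b(z)$. It is strictly increasing on $z\le0$ if $b>0$, and on $z\ge0$ if $b<1$. These facts give the nine conditions on $F^{\rm lin}$. Proposition 1 gives the structural properties, whichever solutions of (2) we fix.

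Assume PPAD = FP. We specify the solution for systems (2) with rational data, encoding the numbers $m^\pm_{ij}$ in unary. Such a system reads
$$y_i=\iota_{b_i}(z_i),\qquad z_i=c_i+\sum_j(m^+_{ij}-m^-_{ij})y_j,\qquad c_i=\Sigma Y_i-\Sigma X_i.$$
We have $|z_i|\le d$, where $d$ is the largest number of parents. On $[-d,d]$, the function $\iota_{b_i}$ is an affine function plus a rational combination of the functions $\max(0,z-k)$ for integers $|k|<d$. By Fact 2, a fixed deterministic polynomial-time algorithm finds a rational solution.

Let $k_i=\lfloor z_i\rfloor$ at this solution. The solutions with $k_i\le z_i\le k_i+1$ for all $i$ form a nonempty polytope, because $\iota_{b_i}$ is affine on these intervals. We choose its lexicographically least point. This is a vertex, it depends only on the system, and linear programming finds it in polynomial time.

It remains to bound the growth of numbers from one component to the next. The chosen vertex is the unique solution of $r$ independent equations of the forms
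$$y_i=\lambda_iz_i+\mu_i,\qquad z_i=k_i,\qquad z_i=k_i+1,$$
where $\lambda_i,\mu_i$ depend only on $b_i,k_i$ and have size polynomial in the size of $Q$. Each $c_i$ is the signed sum of the outside parents' strengths of one member of $C_i$. Replace it by the corresponding sum of variables of earlier classes.

The equations of all components processed so far then form a nonsingular block triangular system with at most $|\mathcal A|$ variables and coefficients of polynomial size. By Cramer's rule, a single polynomial in the size of $Q$ bounds the size of all strengths. The whole computation therefore takes polynomial time. ∎

### Proof of Theorem 2

We need three lemmas. Throughout, $\sigma$ is regular, and $F$ without a subscript means $F_{1/2}$. A constant $c$ is regarded as the term $F_c(\emptyset;\emptyset)$.

**Lemma 1.** Let $g_1,\dots,g_n$ be terms in $x_1,\dots,x_n$ that are built like gadgets, possibly with real constants and base scores. Suppose that none is a bare variable. Then some QBAF contains arguments whose strengths solve $x_i=g_i(x_1,\dots,x_n)$ for all $i$.

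Its graph depends only on the shape of the terms, and its base scores are those in the terms. If $m\ge1$ bounds all arities, it has indegree at most $m$ and at most $m$ arguments per subterm.

*Proof.* Create $m$ copies of every non-variable subterm, and identify $x_i$ with the root of $g_i$. Each copy of $F_b(t_1,\dots,t_r;t_{r+1},\dots,t_s)$ gets base score $b$. Its $j$-th parent is the $j$-th copy of $t_j$, which attacks if $j\le r$ and supports otherwise. These parents are distinct arguments even if some $t_j$ coincide.

All copies of a subterm have the same parents, so they have the same strength by (1). Evaluating each term by (1) gives the equations. ∎

**Lemma 2.** Assume Balance, and fix $b$, $|X|$ and $|Y|$. Then $F_b$ is continuous at all points with entries in $(0,1)$. If Weakening and Strengthening also hold, it is continuous everywhere.

*Proof.* For $u<v$, Balance and Reinforcement give
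$$F_c(u;v)\ge c\ge F_c(v;u).\tag{3}$$
Both inequalities are strict for $0<c<1$. With Strengthening and Weakening, the first is also strict for $c=0$ and the second for $c=1$.

Let $\psi(x)$ be $F_b$ as a function of one supporter's strength, with the other entries fixed. Suppose that $\psi$ is discontinuous at $c$, where $0<c<1$ for the first claim. Since $\psi$ is non-decreasing, there is a gap between $\psi(c)$ and one of its one-sided limits. Choose $\theta$ strictly inside this gap.

Then $\psi$ never equals $\theta$. It is below $\theta$ to the left of $c$ and above $\theta$ to the right. Moreover, $\psi(c)<\theta$ implies $c<1$, and $\psi(c)>\theta$ implies $c>0$.

By Lemma 1, the equation $x=F_c(\psi(x);\theta)$ has a solution. If $\psi(x)<\theta$, then $x\le c$, while (3) gives $x\ge c$. Hence $x=c<1$. But then the first inequality in (3) is strict, a contradiction. The case $\psi(x)>\theta$ is symmetric. For an attacker's strength, argue in the same way with $x=F_c(\theta;\psi(x))$.

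So $F_b$ is continuous in each entry separately. Joint continuity follows from monotonicity (cf. Kruse and Deely 1969). Indeed, starting from a given point, move the entries one after another in the direction that increases $F_b$, skipping those at the boundary. Sufficiently small moves change the value by less than $\epsilon$ in total. Do the same in the opposite direction. The two resulting points span a neighbourhood on which $F_b$ varies by less than $2\epsilon$. ∎

**Lemma 3.** Under (F) or (O), there are $L<H$ with the following property. For all $0\le p<q\le1$ and $\epsilon>0$, some non-decreasing gadget $T:[0,1]\to[L,H]$ satisfies $T(p)\le L+\epsilon$ and $T(q)\ge H-\epsilon$.

Under (F), we can take $0<L<H<1$. Under (O), we can take $L=0$ and $H=1$.

We call $T$ a *switch* for $(p,q)$. The switches constructed below are never bare variables.

*Proof under (F).* For $J\subseteq(0,1)$, let $R(J)$ be the set of values $F(X;Y)$ with $|X|=|Y|$ and all entries in $J$. Put $I=R((0,1))$. By Resilience, $I\subseteq(0,1)$. For each size $|X|$, the values form an interval containing $1/2$, by Lemma 2 and Balance. Hence $I$ is an interval.

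First let $0<p<\theta<q<1$. For $v=F(X;Y)\in I$, consider
$$g(x)=F(X,\theta;Y,x).$$
Franklin gives $g(\theta)=v$, so $g(p)<v<g(q)$ by Reinforcement. By Lemma 2, these inequalities survive when the constants are replaced by nearby rationals. Thus every $v\in I$ lies in $(g(p),g(q))$ for an increasing gadget $g$ that maps $(0,1)$ into $I$. In particular, $I$ is open.

Take rationals $r<s$ in $I$. By compactness of $[r,s]$, there are rationals $r=t_0<\dots<t_m=s$ and gadgets $g_1,\dots,g_m$ of this kind with $g_i(p)\le t_{i-1}$ and $g_i(q)\ge t_i$. For $k\ge1$, define
$$S(x)=F\big(r^{[k]},s^{[k]},t_1^{[2k]},\dots,t_{m-1}^{[2k]};\ g_1(x)^{[2k]},\dots,g_m(x)^{[2k]}\big).$$
Both sides have $2km$ entries, so $S$ is an increasing gadget that maps $(0,1)$ into $R(I)$. Replace each $g_i(p)$ by $t_{i-1}$, or each $g_i(q)$ by $t_i$, and cancel by Franklin. This gives
$$S(p)\le F(s^{[k]};r^{[k]}),\qquad S(q)\ge F(r^{[k]};s^{[k]}).$$

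Now let $u,v\in R(I)$ be arbitrary. Choose $[r,s]$ to contain all entries in representations of $u$ and $v$, and let $k$ be at least their sizes. By Franklin, we can pad both representations to size $k$ with entries $r$. Reinforcement then gives $S(p)\le u$ and $S(q)\ge v$.

Finally, the gadget $e(x)=F(\emptyset;x)$ is strictly increasing and maps $[0,1]$ into $(0,1)$. Let $L$ and $H$ be the infimum and supremum of $e(R(I))$. Then $0<e(0)\le L<H\le e(1)<1$. Given any $0\le p<q\le1$ and $\epsilon>0$, choose $u,v\in R(I)$ with $e(u)\le L+\epsilon$ and $e(v)\ge H-\epsilon$. Construct $S$ for these values and the pair $(e(p),e(q))$. Then $T=e\circ S\circ e$ is a switch. ∎

*Proof under (O).* By Lemma 2, all gadgets are continuous. Call an interval $[p,q]$ *rich* if, for every $\epsilon>0$, some non-decreasing gadget $g$ has $g(p)\le\epsilon$ and $g(q)\ge1-\epsilon$. The identity shows that $[0,1]$ is rich. We must show that every interval with $p<q$ is rich.

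*Step 1: If $[p,q]$ is rich and $p<m<q$, then $[p,m]$ or $[m,q]$ is rich.*

Fix a rational $\epsilon\in(0,1/2)$, and let $C_b(y,z)=F_b(y^{[k]};z^{[k]})$. By Almost Open-Mindedness, Neutrality and continuity, we can choose $k$ and then $\delta>0$ such that
$$C_{1-\epsilon}(1-\delta,\delta)<\epsilon,\qquad C_\epsilon(\delta,1-\delta)>1-\epsilon.$$
For a rational $b'\in(1-\delta,1)$ and large $l$, the decreasing gadget $\nu(z)=F_{b'}(z^{[l]};\emptyset)$ has $\nu(0)>1-\delta$ and $\nu(1)<\delta$. Since $[p,q]$ is rich and $\nu$ is continuous, some non-decreasing gadget $g$ satisfies
$$g(p)\le\delta,\quad \nu(g(p))\ge1-\delta,\quad g(q)\ge1-\delta,\quad \nu(g(q))\le\delta.$$
The gadgets $g_b(x)=C_b(\nu(g(x)),g(x))$ are non-decreasing, with $g_{1-\epsilon}(p)<\epsilon$ and $g_\epsilon(q)>1-\epsilon$.

If $g(m)\ge\nu(g(m))$, then Balance and Reinforcement give $g_{1-\epsilon}(m)\ge1-\epsilon$. Otherwise, they give $g_\epsilon(m)\le\epsilon$. So one of the two subintervals has a gadget of accuracy $\epsilon$. One of them does so for arbitrarily small $\epsilon$, and that one is rich.

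*Step 2: Every interval with $p<q$ is rich.*

Repeated bisection gives nested rich intervals that shrink to a point $c$. Every neighbourhood of $c$ in $[0,1]$ thus contains a rich interval. It suffices to find a non-decreasing gadget $g$ for which $[g(p),g(q)]$ is such a neighbourhood, since we can then compose gadgets. Fix a rational $\theta\in(p,q)$.

If $c\in\{0,1\}$, take $g(x)=F_c(\theta;x)$. For $c=0$, inequality (3) and Strengthening give $g(p)=0<g(q)$. For $c=1$, inequality (3) and Weakening give $g(p)<1=g(q)$.

If $0<c<1$, take $g(x)=F((1-t)^{[k]};t^{[k]},x)$. For large $k$, Almost Open-Mindedness and Neutrality give $g(\theta)<c$ at $t=0$ and $g(\theta)>c$ at $t=1$. So $g(\theta)=c$ for some $t$, and Reinforcement gives $g(p)<c<g(q)$. This remains true for a nearby rational $t$. ∎

*Proof of item 1.* Call $(K_0,K_1)$ *separable* if there are a gadget $g$ and $0\le p<q\le1$ with $g\le p$ on $K_0$ and $g\ge q$ on $K_1$. Composing $g$ with a switch gives the claim for any separable pair. Separability is symmetric, because $F(g;\emptyset)$ is strictly decreasing in $g$.

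Suppose that $(K_0,K_1)$ and $(K_0,K_1')$ are separable. The gadget $O(y,z)=F(\emptyset;y,z)$ is strictly increasing in each variable, and it is continuous on $[L,H]^2$ by Lemma 2. So for small $\epsilon$,
$$O(L+\epsilon,L+\epsilon)<O(L,H-\epsilon).$$
Take gadgets $G,G'$ as in the claim for the two pairs. Then $O(G,G')$ is at most the left-hand side on $K_0$ and at least the right-hand side on $K_1\cup K_1'$. Hence $(K_0,K_1\cup K_1')$ is separable.

Two disjoint closed boxes are separated by a coordinate. By symmetry and the union rule, any two disjoint finite unions of closed boxes are separable. Disjoint nonempty compact sets lie in two such unions, formed by the cells of a sufficiently fine grid. If one set is empty, a constant gadget separates. ∎

*Proof of item 2.* We first show that, for $v\in[0,1]$ and $\delta>0$, some non-decreasing gadget $U$ has
$$U(0)\le\delta,\qquad|U(1)-v|\le2\delta.\tag{4}$$
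Choose $w_0<w_1$ so close that $O(0,w_1)\le O(1,w_0)$. Let $T$ be a switch of accuracy $\delta$ for $(O(1,w_0),O(1,w_1))$. As $w$ runs through $[w_0,w_1]$, the value $T(O(0,w))$ stays at most $\delta$, while $T(O(1,w))$ moves continuously from at most $\delta$ to at least $1-\delta$. So $U(y)=T(O(y,w))$ satisfies (4) for a suitable rational $w$.

Fix a rational $\epsilon\in(0,1/2)$, and put $D(Y)=F_{\epsilon/2}(\emptyset;Y)$. We choose numbers $v_j$ and values $d_j=D(v_1,\dots,v_j)$ inductively, starting from $d_0=\epsilon/2$. If $v_j=1$ gives $d_j\le d_{j-1}+\epsilon$, we take it. Otherwise, Neutrality and continuity provide a $v_j$ with $d_j=d_{j-1}+\epsilon$. The $d_j$ are non-decreasing, so the second case occurs at most $1/\epsilon$ times. By Almost Open-Mindedness, $d_N\ge1-\epsilon$ for some $N$.

By item 1, (4) and continuity, there are gadgets $y_1(x),\dots,y_N(x)$ such that

- $y_j(x)\le v_j+3\delta$ for all $x$,
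- $y_j(x)\ge v_j-3\delta$ if $f(x)\ge d_j$, and
- $y_j(x)\le3\delta$ if $f(x)\le d_j-\epsilon$.

Let $G=D(y_1,\dots,y_N)$. Given $x$, let $i$ be the largest index with $d_i\le f(x)$, or $0$ if there is none. Let $i'$ be the largest index with $d_{i'}<f(x)+\epsilon$. For sufficiently small $\delta$, independent of $x$, uniform continuity of $D$ on $[0,1]^N$, Reinforcement and Neutrality give
$$d_i-\epsilon\le G(x)\le d_{i'}+\epsilon.$$
Since $d_i\ge f(x)-\epsilon$, we obtain $|G-f|\le2\epsilon$.

To use only one argument per input, recall that $e(x)=F(\emptyset;x)$ is a homeomorphism onto $[e(0),e(1)]$. So $f(x)=\tilde f(e(x_1),\dots,e(x_n))$ for a continuous $\tilde f:[0,1]^n\to[0,1]$. Approximate $\tilde f$ as above and substitute the terms $e(x_i)$. Each occurrence of $x_i$ is now the only parent of its child, so all occurrences can be merged into one argument. ∎

### Proof of Theorem 3

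*Item 1.* Choose $L<p<q<H$. The compact sets
$$K_0=(\{0\}\times[0,1])\cup([0,\tfrac12]\times\{p\}),\qquad K_1=(\{1\}\times[0,1])\cup([\tfrac12,1]\times\{q\})$$
are disjoint. By Theorem 2, some gadget satisfies $G<p$ on $K_0$ and $G>q$ on $K_1$. Lemma 1 gives a fixed graph, in which some parentless arguments have base score $t$, with an argument whose strength satisfies $y(t)=G(t,y(t))$.

We have $y(0)<p$, and $y(t)\ne p$ for $t\le1/2$. If $y$ were continuous, this would imply $y(1/2)<p$. Likewise, $y(1)>q$ and $y(t)\ne q$ for $t\ge1/2$ would imply $y(1/2)>q$. So $y$ is discontinuous.

*Item 2.* Choose $\eta>0$ and a rational $\mu$ with $L+\eta+\epsilon<\mu<H-\eta-\epsilon$. Then choose
$$L+\eta=p_0<p_1<m<q_0<q_1=H-\eta.$$
For $p<q$, Theorem 2 gives a gadget $T_{p,q}$ that is at most $p_0$ on $[0,p]$ and at least $q_1$ on $[q,1]$. It also gives a gadget $G(x,y)$ that is at least $q_1$ if $\max(x,y)\le p_1$ and at most $p_0$ if $\max(x,y)\ge q_0$.

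Given a Pure-Circuit instance, introduce variables $x_u,x'_u,x''_u$ for each node $u$, with the following equations:

- For a NOR gate with inputs $u,v$ and output $w$, let $x_w=G(x_u,x_v)$.
- For a PURIFY gate with input $u$ and outputs $v,w$, let $x_v=T_{p_1,m}(x_u)$ and $x_w=T_{m,q_0}(x_u)$.
- For every node $u$, let $x'_u=T_{p_0,p_1}(x_u)$ and $x''_u=T_{q_0,q_1}(x_u)$.

Only five gadgets occur, and they do not depend on the instance. Lemma 1 therefore produces, in polynomial time, a QBAF with bounded indegree and base scores from a fixed finite set of rationals whose strengths solve these equations.

Suppose that we know these strengths with error at most $\epsilon$. Give $u$ the value $0$ if the estimate of $x'_u$ is below $\mu$, the value $1$ if the estimate of $x''_u$ is above $\mu$, and $*$ otherwise. By the choice of $\mu$,
$$x_u\le p_0\ \Rightarrow\ u\text{ gets }0\ \Rightarrow\ x_u<p_1,\qquad x_u\ge q_1\ \Rightarrow\ u\text{ gets }1\ \Rightarrow\ x_u>q_0.$$
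In particular, no node gets both values.

Consider a NOR gate. If both inputs get $0$, then $\max(x_u,x_v)<p_1$, so $x_w\ge q_1$ and $w$ gets $1$. If some input gets $1$, then $\max(x_u,x_v)>q_0$, so $x_w\le p_0$ and $w$ gets $0$.

Consider a PURIFY gate. If $x_u\ge m$, then $v$ gets $1$, and if $x_u\le m$, then $w$ gets $0$. If $u$ gets $0$, then $x_u<p_1$ and both outputs get $0$. If $u$ gets $1$, then $x_u>q_0$ and both outputs get $1$.

We have obtained a solution of the instance, and Fact 1 gives the claim. ∎

### Proof of Theorem 4

If PPAD = FP, Theorem 1 provides the semantics. Conversely, a fully defined semantics with all fourteen properties is regular and satisfies (F). If it is tractable, Theorem 3 gives PPAD = FP.

The proofs under (F) use Reinforcement only for $0<b<1$ and do not use Monotony. The equivalence therefore also holds under the weaker reading of these two properties. ∎

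### Proof of Theorem 5

*Convergence for $F^{\rm rank}$.* Sorting is $1$-Lipschitz in the maximum norm, and hence so is $\rho$. The function $\iota_b$ is $\frac12$-Lipschitz. The update is therefore a contraction of $[0,1]^n$ with factor $1/2$.

*Convergence for $F^{\log}$ and $F^{\rm open}$.* Let $P$ be the set of arguments whose current value is positive. Under $F^{\log}$, this set never changes. Under $F^{\rm open}$, an updated value is positive exactly if the base score is positive or some supporter has a positive value. So $P$ only grows and is constant after $n$ steps.

All positive values stay at least $e^{-M}$. This holds initially. For the induction step, we use $\varphi(z)\ge\frac12\min(1,e^z)$. If $b>0$, the updated value $s$ satisfies
$$-\ln s\le\ln(2/b_{\min})+\tfrac14\ln(n+1)\le M.$$
If $b=0$ and $s>0$, then $\Sigma Y\ge e^{-M}$, and so
$$-\ln s\le\ln2+\tfrac14\big(M+\ln(n+1)\big)\le M.$$

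Once $P$ is constant, use the coordinates $u_a=\ln s_a$ for $a\in P$. Each coordinate of the update is either identically $0$ or has the form
$$\ln\varphi\big(\text{const}+\tfrac14A(u)-\tfrac14B(u)\big),$$
where $A$ and $B$ are logarithms of nonempty sums of terms $1$ and $e^{u_c}$. Both are $1$-Lipschitz in the maximum norm, and $\ln\varphi$ has derivative $1-\varphi\in(0,1)$.

The update is thus a contraction of $(-\infty,0]^P$ with factor $1/2$, and the iterates stay in $[-M,0]^P$. After $k$ further steps, the error in $u$ is at most $2^{-k}M$. The same bound holds for $s$, because the exponential function is $1$-Lipschitz on $(-\infty,0]$.

*Tractability.* The final set $P$ can be found by graph search, and the contraction can be started at $u=0$. The number $M$ is polynomial in the input size, so each step can be evaluated with error $\delta$ in time polynomial in the input size and $\log(1/\delta)$. Under a contraction with factor $1/2$, these errors accumulate to at most $2\delta$. For $F^{\rm rank}$, the same argument applies in the original coordinates.

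*Properties.* Each limit is a fixed-point, so (1) holds. Together with $F_b(\emptyset;\emptyset)=b$, this gives Equivalence and Stability. Every iterate at $a$ depends only on the isomorphism type of the QBAF induced by $a$ and its ancestors, with $a$ marked. This gives Anonymity, Independence and Directionality.

Both $\rho(X)$ and $\ln(1+\Sigma X)$ ignore zeros and increase strictly in each entry. The latter tends to infinity as entries $1$ are added. With the properties of $\iota_b$ and the identity $\varphi(-z)=1-\varphi(z)$, this gives all claimed conditions on $F^{\rm rank}$ and $F^{\log}$, and those on $F^{\rm open}$ for $0<b<1$.

The function $F^{\rm open}_0$ ignores zeros and is weakly monotone in the required directions. It is positive whenever $\Sigma Y>0$, which gives Strengthening. It tends to $0$ as $\Sigma X\to\infty$ and to $1$ as $\Sigma Y\to\infty$, which gives Open-Mindedness. The identity $F^{\rm open}_1(Y;X)=1-F^{\rm open}_0(X;Y)$ gives Duality and the corresponding claims for $b=1$.

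*Continuity.* The updates for $F^{\rm rank}$ and $F^{\log}$ are jointly continuous in the base scores and the current values. Their fixed-points are unique by the contractions above. For $F^{\log}$, this uses that every fixed-point is positive exactly where $\beta$ is. If a sequence of base score vectors converges, every accumulation point of the corresponding fixed-points is a fixed-point for the limit vector. Uniqueness and compactness give continuity. ∎

## References

Alfano, G.; Greco, S.; La Cava, L.; Parisi, F.; and Trubitsyna, I. 2026. Ratio-sensitive gradual semantics for quantitative bipolar argumentation frameworks. arXiv:2605.02551.

Amgoud, L., and Ben-Naim, J. 2017. Evaluation of arguments in weighted bipolar graphs. In *ECSQARU*.

Baroni, P.; Giacomin, M.; and Guida, G. 2005. SCC-recursiveness: a general schema for argumentation semantics. *Artificial Intelligence* 168.

Baroni, P.; Rago, A.; and Toni, F. 2018. How many properties do we need for gradual argumentation? In *AAAI*.

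Berkholz, C.; Bonsma, P.; and Grohe, M. 2017. Tight lower and upper bounds for the complexity of canonical colour refinement. *Theory of Computing Systems* 60.

Cybenko, G. 1989. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems* 2.

Daskalakis, C.; Goldberg, P. W.; and Papadimitriou, C. H. 2009. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39.

Deligkas, A.; Fearnley, J.; Hollender, A.; and Melissourgos, T. 2022. Pure-Circuit: strong inapproximability for PPAD. In *FOCS*. arXiv:2209.15149.

Etessami, K., and Yannakakis, M. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39.

Gabbay, D. M. 2012. Equational approach to argumentation networks. *Argument & Computation* 3.

Giordano, L. 2021. From weighted conditionals of multilayer perceptrons to gradual argumentation and back. arXiv:2110.03643.

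Kruse, R. L., and Deely, J. J. 1969. Joint continuity of monotonic functions. *American Mathematical Monthly* 76.

Mossakowski, T., and Neuhaus, F. 2018. Modular semantics and characteristics for bipolar weighted argumentation graphs. arXiv:1807.06685.

Papadimitriou, C. H. 1994. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences* 48.

Potyka, N. 2018. Continuous dynamical systems for weighted bipolar argumentation. In *KR*.

Potyka, N. 2019a. Extending modular semantics for bipolar weighted argumentation. In *AAMAS*. arXiv:1809.07133.

Potyka, N. 2019b. Open-mindedness of gradual argumentation semantics. In *SUM*.

Potyka, N. 2021. Interpreting neural networks as quantitative argumentation frameworks. In *AAAI*. arXiv:2012.05738.

Potyka, N., and Booth, R. 2024. Balancing open-mindedness and conservativeness in quantitative bipolar argumentation (and how to prove semantical from functional properties). In *KR*.

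Thompson, A. C. 1963. On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society* 14.

Wang, Z., and Shen, Y. 2026. Convergent semantics for weighted bipolar argumentation. In *AAAI*.

Yager, R. R. 1988. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. *IEEE Transactions on Systems, Man, and Cybernetics* 18.
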